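# A Short Proof of the Runtime Bound for the Switch-and-Restart Algorithm with Exponential Restart Strategy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The switch-and-restart algorithm searches for an optimum of a target objective by optimizing $K$ objectives in turn, each time from scratch, with budgets of $\lfloor\alpha^{j-1}\rfloor$ iterations in the $j$-th round, where $\alpha>1$. Buzdalov proved that its expected number of iterations is at most $K\frac{\alpha^2}{\alpha-1}\min_O T_O$, where $T_O$ is the expected number of iterations that one uninterrupted run on the objective $O$ needs to find a target optimum. For $\alpha=2$ this is $4K\min_O T_O$.**

**This paper proves the same theorem in a few lines, using one geometric series and the tail-sum formula for expectations. The argument also shows that the factor can be lowered by $\alpha-1$, which is best possible for every $K$ and $\alpha$.**

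## I. Introduction

Extra objectives can make an optimum of the target objective easier to find [1], [2], but it is often unknown which of them helps. The switch-and-restart algorithm (SaRA) of Buzdalov [3] tries all $K$ objectives with exponentially growing budgets. The main theorem about it [3, Theorem 2] states that, for an exponent base $\alpha>1$, this costs at most a factor of $K\alpha^2/(\alpha-1)$ in expectation compared with one uninterrupted run on the best objective.

When running times are deterministic, this factor comes from a geometric series. Does the randomized case need anything more? This paper shows that it needs only one more step: the deterministic estimate is applied to every threshold $n$, and the resulting inequalities between tail probabilities are added up.

Earlier work is reviewed in Section II, and the algorithm is defined in Section III. Section IV contains the new proof, followed by the exact worst-case factor. Section V identifies what the proofs need from restarts, and Section VI gives a summary.

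## II. Related Work

This section describes the existing proof and the sources of the ideas used below.

### A. The Original Analysis

The only earlier proof of the theorem known to the present author is the one in [3]. It first splits the expectation according to the round and the iteration in which the optimum is found. Summation by parts then gives a series of products of failure probabilities [3, Theorem 1]. Next, each product is bounded by its last factor, the remaining probabilities are cut into geometric blocks, and a triple sum is reordered and estimated. This takes some twenty displayed lines. None of these steps is needed here.

### B. Doubling and Contract Algorithms

The geometric series estimate used below is classical. Russell and Zilberstein [4] used doubling to make an algorithm with a prescribed time budget interruptible at the cost of a factor of 4. Such schedules were later studied for several problem instances [5], [6]. The deterministic part of the present proof is their calculation.

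### C. Restarts of Randomized Algorithms

Restart schedules were analyzed in expectation by Luby, Sinclair and Zuckerman [7] and in terms of tail probabilities by Alt et al. [8]. For a single algorithm and a suitably chosen base, exponential schedules have short analyses in terms of a quantile of the running time, due to Scaman [9, Theorem 2] and to Ashur and Har-Peled [10, Lemma 2.7]. These also sum products of failure probabilities over the rounds. Passing from a quantile to the mean by Markov's inequality loses the constant: the factor obtained in [9, Eq. (9)] is at least 16.

### D. Stochastic Domination

Doerr [11] argued that comparing whole runtime distributions is often easier than comparing expectations. The present proof follows this principle. Its contribution is the observation that the doubling estimate already is such a comparison, so the theorem follows with no loss in the constant.

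## III. The Switch-and-Restart Algorithm

Let $K\ge1$ objectives, an underlying optimization algorithm and a real number $\alpha>1$ be given. SaRA works in rounds, called *meta-iterations*, as shown in Fig. 1.

```
for j = 1, 2, 3, ... do
    for each of the K objectives O, in a fixed order, do
        start the underlying algorithm on O from scratch
        run it for floor(α^(j-1)) iterations; after each of them,
            halt if an optimum of the target objective is found
```

Fig. 1. SaRA with the exponential restart strategy

As in [3], time is measured in iterations of the underlying algorithm, and every run uses fresh randomness. Let $\tau_O\in\{1,2,\dots,\infty\}$ be the time at which an uninterrupted run on $O$ first finds a target optimum, and let $T_O=\mathrm E[\tau_O]$. Let $X$ be the running time of SaRA, and let $T=\mathrm E[X]$.

The budgets do not depend on the outcomes of the runs. Hence all runs can be regarded as sampled in advance and laid out in one fixed schedule, whether or not SaRA reaches them. Then $X$ is the position in this schedule of the first iteration that finds a target optimum.

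The only fact needed from probability theory is the tail-sum formula. For a random variable $Y$ with values in $[0,\infty]$,

$$\mathrm E[Y]\le \mathrm E\big[\lceil Y\rceil\big]=\sum_{n=0}^\infty\Pr[Y>n],$$

with equality when all finite values of $Y$ are integers. It holds because $\lceil Y\rceil$ is the number of integers $n\ge0$ below $Y$.

## IV. Analysis of Exponential Restarts

### A. Upper Bound

The following is the main theorem of [3].

**Theorem 1.** *For SaRA with $K$ objectives and budgets $\lfloor\alpha^{j-1}\rfloor$, where $\alpha>1$, every objective $O$ satisfies*

$$T\le c\,T_O,\qquad\text{where } c=K\frac{\alpha^2}{\alpha-1}.$$

*Proof:* Fix an integer $n\ge1$. Let $\alpha^m$ be the first of the numbers $1,\alpha,\alpha^2,\dots$ that is at least $n$, so that $\alpha^m<\alpha n$. The first $m+1$ meta-iterations take at most

$$K(\alpha^m+\alpha^{m-1}+\cdots)=K\frac{\alpha}{\alpha-1}\,\alpha^m<cn$$

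iterations, and the last of them contains a run on $O$ with budget $\lfloor\alpha^m\rfloor\ge n$. If $X>cn$, this run finds no target optimum in its first $n$ iterations. Therefore

$$\Pr[X>cn]\le\Pr[\tau_O>n]. \tag{1}$$

This also holds for $n=0$, where the right side equals 1. Summing (1) over $n\ge0$ gives $\mathrm E[X/c]\le\mathrm E[\tau_O]$ by the tail-sum formula. ■

Taking $\alpha=2$ and the best objective gives $T\le4K\min_O T_O$. This completes the proof of the main result, and the rest of the section records what else the argument yields.

### B. Refined Upper Bound

Inequality (1) already transfers high-probability guarantees. If a run on some objective succeeds within $n$ iterations with probability at least $p$, then so does SaRA within $cn$ iterations, even when $T_O=\infty$. It can be strengthened by using all $K$ runs of the last meta-iteration and not counting the end of the last run.

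**Theorem 2.** *In the setting of Theorem 1, let $c^*=c-(\alpha-1)$, and let the variables $\tau_O$ be independent. Then*

$$T\le c^*\,\mathrm E\Big[\min_O\tau_O\Big]\le c^*\min_O T_O.$$

*Proof:* Take $n$ and $m$ as before. Each of the $K$ runs of meta-iteration $m+1$ has its $n$-th iteration scheduled at a position not exceeding

$$K\frac{\alpha^m}{\alpha-1}+(K-1)\alpha^m+n\le\Big(\frac{K\alpha}{\alpha-1}+(K-1)\alpha+1\Big)n=c^*n.$$

The three terms on the left account for the earlier meta-iterations, the earlier runs of this meta-iteration, and the run itself. If $X>c^*n$, all these $K$ independent runs fail in their first $n$ iterations. Thus $\Pr[X>c^*n]\le\Pr[\min_O\tau_O>n]$, which is trivially true for $n=0$ as well. Summing over $n\ge0$ gives the first inequality. The second holds because the minimum is at most each $\tau_O$. ■

### C. Lower Bound

The example from [3, Theorem 3] shows that $c^*$ cannot be lowered.

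**Theorem 3.** *For every $K\ge1$, $\alpha>1$ and $\varepsilon>0$ there are an underlying algorithm and $K$ objectives such that $\min_O T_O$ is finite and $T>(c^*-\varepsilon)\min_O T_O$.*

*Proof:* Let $L=\lfloor\alpha^N\rfloor+1$, where the integer $N$ is large enough that $L\le\lfloor\alpha^{N+1}\rfloor$. The search space is $\{0,\dots,L\}$. The underlying algorithm starts at 0 and, in each iteration, moves from $x$ to $x+1$ if this strictly increases the current objective. The first $K-1$ objectives are constant. The last one is the target, $f(x)=x$, which is to be maximized.

Only the last objective leads to the optimum, and it takes exactly $L$ iterations. Hence $\min_O T_O=L$ and

$$T=K\sum_{i=0}^N\lfloor\alpha^i\rfloor+(K-1)\lfloor\alpha^{N+1}\rfloor+L.$$

Removing the floors changes this value by $O(KN)=o(\alpha^N)$. Consequently, as $N\to\infty$,

$$\frac TL\to\frac{K\alpha}{\alpha-1}+(K-1)\alpha+1=c^*.$$

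A large enough $N$ gives the claim. ■

Since $c^*/c>1-1/K$, this includes the tightness of $c$ for large $K$ proved in [3].

### D. Choice of the Base

With $\beta=\alpha-1$, the two factors are

$$c=2K+K\beta+\frac K\beta,\qquad c^*=2K+(K-1)\beta+\frac K\beta.$$

The first is smallest at $\alpha=2$, as noted in [3], and there $c^*=4K-1$. For $K\ge2$, the exact factor $c^*$ is smallest at $\alpha=1+\sqrt{K/(K-1)}$, where it equals $2K+2\sqrt{K(K-1)}$. This base tends to 2 as $K$ grows.

## V. The Role of Restarts

The proof of Theorem 1 looks at only one run for each threshold $n$. It needs restarts only to ensure that every scheduled run on $O$ is distributed as the beginning of an uninterrupted run. Independence between runs is not used, so the theorem remains true if, for example, all runs share one random seed. Theorem 2 additionally uses independence of the runs within a meta-iteration. Neither theorem makes a claim about switching objectives without restarting.

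## VI. Conclusion

A short proof was given that SaRA with budgets $\lfloor\alpha^{j-1}\rfloor$ needs at most $K\frac{\alpha^2}{\alpha-1}\min_O T_O$ iterations in expectation, for every $K\ge1$ and $\alpha>1$. It rests on one observation: by time $cn$, the schedule has given every objective a fresh run of length at least $n$. A slightly more careful count shows that the exact worst-case factor is $K\frac{\alpha^2}{\alpha-1}-\alpha+1$, which is $4K-1$ for doubling.
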